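# The optimal data-driven confidence radius for joint sparsity recovery under the Poisson noise model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence-constrained recovery returns the row sparsest nonnegative matrix whose I-divergence from an $M\times N$ matrix of Poisson counts is at most a given radius. The parameter-free radius of Chunikhina, Raich and Nguyen ignores the counts, and it exceeds the true divergence by an amount linear in $M$. We ask how small this slack can be on a given scene if the radius may depend on the counts but must remain valid for all scenes. We give one tuning-free radius that is optimal scene by scene, and we compute its slack with the exact constant. If the intensities have density asymptotic to $\kappa\lambda^a$ at zero, the optimal slack per count is asymptotic to $\kappa c_aT^{-a-2}$, where $c_a$ is an explicit Bessel integral. The resolution $T$ is determined by the bright end of the scene. It equals $\sqrt{\theta(1+\theta)}\log M/\operatorname{arsinh}\sqrt\theta$ for a tail of exponential rate $\theta$, and $(\log M/\log\log M)^2/B$ for intensities bounded by $B$. A sharp threshold for recovery of the row sparsity pattern follows.

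## I. Introduction

### A. Background

Chunikhina, Raich and Nguyen [1] recover a common sparsity pattern from Poisson counts by minimizing the number of nonzero rows over a confidence set. The radius of the set may depend on the dimensions, the error probability and the counts, but on nothing else. Their least squares radius uses the counts. Their maximum likelihood radius does not: it replaces the expected I-divergence of each count by its largest possible value, $C_\mu\approx0.58$. We determine how much can be gained by looking at the counts.

In imaging, the usual radius is $1/2$ per count [2]. It is inaccurate at low intensities, and corrections have been based on the number of nonzero counts [3] or on fitted intensities [4]. To our knowledge, these rules have no uniform coverage guarantee. The finite-sample bounds for related divergences in [5], [6], [7] do not adapt to the counts.

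The expected divergence has a $\lambda\log\lambda$ singularity at zero, so the closest theory is that of entropy estimation [8], [9], [10]. Its worst-case errors correspond to order $1/\log M$ per count. A radius, however, is a one-sided bound, and a one-sided bound can be valid everywhere while being much tighter than the worst case on the scene at hand. Our results concern this pointwise behavior.

We use several known ideas. One-sided bounds obtained by optimizing over a neighborhood of the empirical law go back to Donoho [11]; see [8], [12] for mixtures. Moduli of continuity as benchmarks for confidence bounds appear in [13]. Moment bounds for Poisson mixtures appear in [14], and lower bounds built on Laguerre zeros in [8]. Laguerre functions are used for the Poisson–gamma model in [15]. Our majorants interpolate at quadrature nodes, as in classical one-sided approximation [16], [17].

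### B. Our contributions

1. We construct a radius from a linear program on the histogram of the counts. It is valid for all dimensions and all intensities.
2. For every scene with finite moments, its slack per count is essentially no larger than that of any valid radius on $M^{1-\eta}$ rows.
3. For heavy-tailed, exponential-tailed and bounded scenes, we find the optimal slack up to a factor $1+o(1)$, and we show that our radius attains it. This is the main result.
4. We show that the optimal slack is the threshold for exact recovery by confidence-constrained row sparsity minimization.

### C. Notations

- $I(y\|\lambda)=y\log(y/\lambda)-y+\lambda$, summed over coordinates for vectors.
- $P_\lambda(y)=e^{-\lambda}\lambda^y/y!$, and $\mathbb E_\lambda$ is the corresponding expectation. We put $\mu(\lambda)=\mathbb E_\lambda I(y\|\lambda)$, so that $C_\mu=\sup\mu$.
- For a signed measure $\pi$ on $[0,\infty)$, $f_\pi(y)=\int P_\lambda(y)\,\pi(d\lambda)$.
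- For laws $f,f'$ on $\mathbb N_0$, $\bar f(y)=\sum_{z>y}f(z)$ and $H^2(f,f')=\sum_y(\sqrt{f(y)}-\sqrt{f'(y)})^2$.
- $\mathrm{RSupp}(X)$ is the set of nonzero rows of $X$, and $\|X\|_{R^0}$ is its size.
- $L_j^{(a)}$ are the Laguerre polynomials, $L_j=L_j^{(0)}$, and $\mathsf J_a,\mathsf I_a,\mathsf K_a$ are the Bessel functions.
- Limits are taken as $M\to\infty$ with $N$ and the error probability $p\in(0,1)$ fixed. "W.h.p." means with probability tending to one. The positive constants $c,C$ do not depend on $M$.

## II. Problem formulation: the slack of a parameter-free radius

Let $\tilde X\in\mathbb R_+^{K\times N}$ have $s$ nonzero rows, let $A_1,\dots,A_N\in\mathbb R_+^{M\times K}$, and put $\lambda_i=A_i\tilde x_i$. The matrix $Y$ has independent entries $y_i(j)\sim\mathrm{Poisson}(\lambda_i(j))$. The program MLCC-RSM of [1] is

$$
\min_{X\ge0}\ \|X\|_{R^0}\quad\text{subject to}\quad\sum_{i=1}^N I(y_i\|A_ix_i)\le\epsilon. \tag{1}
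$$

Write $\mathcal I=\sum_iI(y_i\|\lambda_i)$ for the divergence of the true matrix.

**Definition 1.** A function $\epsilon(Y)$ is a *valid radius* if $\mathbb P(\mathcal I\le\epsilon(Y))\ge1-p$ for all $\lambda_1,\dots,\lambda_N\in\mathbb R_+^M$. Its *slack* is $\epsilon(Y)-\mathcal I$.

Every intensity matrix arises from some mixing matrices with $s=1$. Validity is therefore exactly the parameter-free coverage requirement of [1]. The slack matters because a matrix $X$ is feasible in (1) if and only if

$$
\Lambda(X):=\sum_iI(y_i\|A_ix_i)-\mathcal I\ \le\ \epsilon(Y)-\mathcal I, \tag{2}
$$

and $\Lambda(X)$ is the log-likelihood ratio of $\tilde X$ against $X$.

A radius could be tailored to any one intensity matrix. We therefore describe a scene by the distribution of its intensities.

**Definition 2.** Let $\pi_1,\dots,\pi_N$ be fixed laws on $[0,\infty)$. The data follow the *scene* $(\pi_1,\dots,\pi_N)$ if $(A_1,\dots,A_N,\tilde X)$ is random in such a way that the $\lambda_i(j)$ are independent with $\lambda_i(j)\sim\pi_i$. Given these matrices, $Y$ is Poisson as above. The numbers $K$ and $s$ may depend on $M$.

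For example, a fixed $\tilde X$ and mixing matrices with i.i.d. rows form a scene.

By the variance bound (7) below, a valid radius that ignores $Y$ is at least $C_\mu MN-O(\sqrt M)$. Its slack is thus of order $M$ on every scene that is not concentrated on the maximizers of $\mu$.

## III. Confidence-constrained choice of the radius

We apply the confidence-constrained principle a second time, now to the distribution of the intensities. Let $\hat f_i$ be the empirical law of the $M$ counts in column $i$. Define the metric

$$
d(f,f')=\sup_{y\ge0}\frac1{y+2}\max\Big\{\big|\sqrt{f(y)}-\sqrt{f'(y)}\big|,\ \big|\sqrt{\bar f(y)}-\sqrt{\bar f'(y)}\big|\Big\}.
$$

The proposed radius is

$$
\epsilon^\star(Y)=M\sum_{i=1}^N\sup\Big\{\int\mu\,d\pi:\ d(\hat f_i,f_\pi)\le2\sqrt{\tfrac N{pM}}\Big\}+\sqrt{\tfrac{8MN}p}, \tag{3}
$$

where $\pi$ ranges over probability measures and $\sup\emptyset=0$.

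The constraint confines each $f_\pi(y)$ and $\bar f_\pi(y)$ to an interval, and it is vacuous for large $y$. Each supremum is thus a linear program in $\pi$ with finitely many constraints. It contains no degree, bandwidth or other tuning parameter.

## IV. Optimal slack and exact recovery: Theoretical guarantees

We first state two general properties of $\epsilon^\star$, then its optimality, and then the consequence for recovery. All proofs are in the Appendix.

**Proposition 1** (Validity). *For all $M$, $N$ and $p$, the radius $\epsilon^\star$ is valid.*

Put $\delta_M=M^{-1/2}\log M$ and

$$
\omega_M(\pi)=\sup\Big\{\int\mu\,d(\pi'-\pi):\ \pi'\text{ a probability measure},\ d(f_{\pi'},f_\pi)\le\delta_M\Big\}.
$$

**Proposition 2** (Upper bound on the slack). *On every scene, w.h.p.*

$$
\epsilon^\star-\mathcal I\le M\sum_i\omega_M(\pi_i)+\sqrt M\log M .
$$

*The same holds uniformly over deterministic intensities, with $\pi_i$ the empirical law of the entries of $\lambda_i$.*

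**Theorem 1** (Near-optimality on general scenes). *Suppose that every $\pi_i$ has finite moments of all orders. Let $0<\eta<1$ and $M'=\lfloor M^{1-\eta}\rfloor$. On the scene with $M'$ rows, every valid radius has slack at least*

$$
M'\sum_i\omega_M(\pi_i)-\sqrt{M'}\log M'
$$

*with probability at least $1-p-o(1)$.*

The competing radius may be designed with full knowledge of the scene. For the following class of scenes we can remove the loss in $M$ and evaluate the answer.

**Definition 3.** A law $\pi$ is *regular* if it has a density $\rho$ with $\rho(\lambda)/\lambda^a\to\kappa\in(0,\infty)$ as $\lambda\downarrow0$, for some $a>-1$, and one of the following holds.

- **(E)** $\rho$ is positive and continuous on $(0,\infty)$, and $\lambda^{-1}\log\rho(\lambda)\to-\theta$ as $\lambda\to\infty$, where $0\le\theta<\infty$.
- **(B)** $\rho$ is positive and continuous on $(0,B)$, bounded near $B$, and zero beyond $B$.

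The *resolution* of $\pi$ is

$$
T_M=\begin{cases}\log M&\text{in case (E) with }\theta=0,\\[4pt] \dfrac{\sqrt{\theta(1+\theta)}}{\operatorname{arsinh}\sqrt\theta}\,\log M&\text{in case (E) with }\theta>0,\\[10pt] \dfrac1B\Big(\dfrac{\log M}{\log\log M}\Big)^2&\text{in case (B).}\end{cases} \tag{4}
$$

We also put

$$
e_M(\pi)=\frac{\kappa\,c_a}{T_M^{\,a+2}},\qquad c_a=4\int_0^\infty x^{2a+3}\,\frac{\mathsf K_a(x)}{\mathsf I_a(x)}\,dx. \tag{5}
$$

For instance, $c_{-1/2}=\frac{3\pi}4\zeta(3)$ and $c_{1/2}=3\pi\zeta(5)$.

**Theorem 2** (Exact optimal slack). *Let $\pi_1,\dots,\pi_N$ be regular, and put $\mathcal E_M=M\sum_ie_M(\pi_i)$. For every $\eta>0$:*

*(a) w.h.p., $\epsilon^\star-\mathcal I\le(1+\eta)\mathcal E_M$;*

*(b) every valid radius satisfies $\epsilon-\mathcal I\ge(1-\eta)\mathcal E_M$ with probability at least $1-p-o(1)$.*

The slack comes from intensities of order $1/T_M$. At that scale the counts cannot distinguish the density from a Gaussian quadrature rule for it, and the rule has a larger expected divergence. The scale itself is set by the upper tail. Two scenes with the same dim intensities can therefore have optimal slacks of different orders.

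Without any assumption on the intensities, the slack is still sublinear.

**Proposition 3** (Arbitrary intensities). *We have $\sup_\pi\omega_M(\pi)=O(1/\log M)$. Hence, uniformly over all intensities, the slack of $\epsilon^\star$ is $O(M/\log M)$ w.h.p.*

We turn to recovery. We say that (1) *succeeds* if it is feasible and every minimizer has the row sparsity pattern of $\tilde X$. The competitors of $\tilde X$ form the set

$$
\mathcal W=\{X\ge0:\ \|X\|_{R^0}\le s,\ \mathrm{RSupp}(X)\ne\mathrm{RSupp}(\tilde X)\}.
$$

For $\alpha>0$, $\alpha\neq1$, the Rényi divergence between the laws of $Y$ under $\tilde X$ and under $X$ is

$$
D_\alpha(X)=\frac1{\alpha-1}\sum_{i,j}\Big(\lambda_i(j)^\alpha\lambda_i'(j)^{1-\alpha}-\alpha\lambda_i(j)+(\alpha-1)\lambda_i'(j)\Big),\qquad\lambda_i'=A_ix_i .
$$

Let $\Delta_\alpha=\inf_{X\in\mathcal W}D_\alpha(X)$.

**Theorem 3** (Recovery threshold for MLCC-RSM). *Let the $\pi_i$ be regular with finite means. Suppose that $s\log(KM)=o(\mathcal E_M)$, and fix $\eta>0$.*

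*(a) If $\Delta_\alpha\ge(1+\eta)\mathcal E_M$ w.h.p. for some fixed $\alpha<1$, then (1) with radius $\epsilon^\star$ succeeds with probability at least $1-p-o(1)$.*

*(b) If $\Delta_\alpha\le(1-\eta)\mathcal E_M$ w.h.p. for some fixed $\alpha>1$, then (1) with any valid radius succeeds with probability at most $p+o(1)$.*

In both parts $\alpha$ may be arbitrarily close to $1$. No restricted isometry property is assumed.

## V. Examples

### A. Random mixing matrices

Fix $\tilde X$ with positive entries on its row support $S$. If the entries of the $A_i$ are i.i.d. standard exponential, then $\pi_i$ is of type (E), with

$$
a=s-1,\qquad \kappa=\Big((s-1)!\prod_{l\in S}\tilde x_i(l)\Big)^{-1},\qquad\theta=\frac1{\max_l\tilde x_i(l)} .
$$

The optimal slack is of order $M/(\log M)^{s+1}$. If the entries are uniform on $[0,1]$, then $a$ and $\kappa$ are unchanged, but $\pi_i$ is of type (B) with $B=\|\tilde x_i\|_1$. The optimal slack drops to order $M(\log\log M/\log M)^{2s+2}$.

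### B. Two nearly identical sources

Let all $\pi_i$ equal one regular law with finite mean $\bar\lambda$. Take $K=s=2$, let $\tilde X$ have all entries $1$, and let row $j$ of $A_i$ be

$$
\tfrac12\lambda_i(j)\,\big(1+r\xi_i(j),\ 1-r\xi_i(j)\big).
$$

Here the $\xi_i(j)$ are independent random signs, and the contrast $r=r_M$ tends to zero.

A competitor has intensities $u_i\lambda_i(j)(1\pm r\xi_i(j))$ with $u_i\ge0$. Each term of $D_\alpha$ is convex in $\lambda'$ and is asymptotic to $\frac\alpha2\lambda(\lambda'/\lambda-1)^2$ as $\lambda'/\lambda\to1$. The law of large numbers then gives $\Delta_\alpha\sim\frac\alpha2r^2MN\bar\lambda$. By Theorem 3, the sharp threshold for resolving the two sources is

$$
r^2=\frac{2\kappa c_a}{\bar\lambda\,T_M^{\,a+2}} . \tag{6}
$$

A valid radius that ignores the counts has slack of order $M$, so it fails whenever $r\to0$.

## VI. Conclusion

We determined how closely a parameter-free radius can track the true I-divergence on a given scene. One linear program attains the optimum on all regular scenes at once, and that optimum is the recovery threshold of MLCC-RSM.

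Validity holds in finite samples. The optimality statements are asymptotic with $N$ fixed, and convergence on logarithmic scales may be slow. The lower bounds concern radii that depend only on the counts, as in [1]. Radii that use the mixing matrices, and the threshold of the $\ell_{1,2}$ relaxation, are not covered.

## VII. Appendix

### A. Proof of Proposition 1

Let $\pi_i$ be the empirical law of the entries of $\lambda_i$. The Chernoff bounds for the two Poisson tails give $\mathbb P(I(y\|\lambda)\ge x)\le2e^{-x}$, so $\mathbb E_\lambda I(y\|\lambda)^2\le4$. Therefore

$$
\mathbb E\,\mathcal I=M\sum_i\int\mu\,d\pi_i,\qquad\operatorname{Var}\mathcal I\le4MN. \tag{7}
$$

For $F\subset\mathbb N_0$, the number $\hat f_i(F)$ is an average of $M$ independent indicators. It has mean $f_{\pi_i}(F)$ and variance at most $f_{\pi_i}(F)/M$. Since $(\sqrt x-\sqrt{x'})^2\le(x-x')^2/x'$, bounding the supremum in $d$ by a sum gives

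$$
\mathbb E\,d(\hat f_i,f_{\pi_i})^2\le\frac2M\sum_{y\ge0}\frac1{(y+2)^2}\le\frac2M. \tag{8}
$$

By Markov's inequality, all the $\pi_i$ are feasible in (3) with probability at least $1-p/2$. On that event, $\epsilon^\star\ge\mathbb E\,\mathcal I+\sqrt{8MN/p}$. By (7), $\mathcal I$ exceeds this value with probability at most $p/2$. ∎

### B. Proof of Proposition 2

Formulas (7) and (8) also hold on a scene, with the same proofs. By (8) and the triangle inequality, w.h.p. every $\pi'$ that is feasible in the $i$-th program satisfies $d(f_{\pi'},f_{\pi_i})\le\delta_M$. Then

$$
\epsilon^\star\le\mathbb E\,\mathcal I+M\sum_i\omega_M(\pi_i)+O(\sqrt M).
$$

By (7), $\mathcal I\ge\mathbb E\,\mathcal I-\frac12\sqrt M\log M$ w.h.p. ∎

### C. Proof of Theorem 1

**Lemma 1.** *Let $\pi_i'$ be laws, depending on $M$, with $MH^2(f_{\pi_i},f_{\pi_i'})\to0$. On the scene $(\pi_i)$, every valid radius has slack at least*

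$$
M\sum_i\int\mu\,d(\pi_i'-\pi_i)-\tfrac23\sqrt M\log M
$$

*with probability at least $1-p-o(1)$.*

*Proof.* Draw the intensities from the $\pi_i'$. By validity and (7), the event

$$
\epsilon(Y)\ge M\sum_i\int\mu\,d\pi_i'-\tfrac13\sqrt M\log M
$$

has probability at least $1-p-o(1)$. This event depends only on $Y$. The two laws of $Y$ are at total variation distance at most $(M\sum_iH^2(f_{\pi_i},f_{\pi_i'}))^{1/2}\to0$. Hence the same probability bound holds on the scene $(\pi_i)$. On that scene, (7) gives $\mathcal I\le M\sum_i\int\mu\,d\pi_i+\frac13\sqrt M\log M$ w.h.p. ∎

Choose $\pi_i'$ attaining $\omega_M(\pi_i)$ to within $1/M$. Write $f=f_{\pi_i}$, $f'=f_{\pi_i'}$ and $Z=\lfloor M^{\eta/4}\rfloor$. Since $\bar f'(Z)\le2\bar f(Z)+2(Z+2)^2\delta_M^2$,

$$
H^2(f,f')\le\sum_{y\le Z}(y+2)^2\delta_M^2+\bar f(Z)+\bar f'(Z)\le3(Z+2)^3\delta_M^2+3\bar f(Z).
$$

All moments of $f$ are finite, so $M'H^2(f,f')\to0$. Lemma 1, with $M'$ in place of $M$, proves the theorem. ∎

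### D. Proof of Theorem 2

#### 1) Auxiliary lemmas

The first lemma isolates the part of $\mu$ that is hard to estimate. It rests on Grassberger's digamma correction [18]. For $0<\gamma\le1$, let

$$
W(\lambda)=\int_\gamma^\infty e^{-\lambda u}\,\frac{du}{u^2}=\int_0^\infty\frac{v\,e^{-\gamma(\lambda+v)}}{\lambda+v}\,dv .
$$

The two integrals agree because $u^{-2}=\int_0^\infty ve^{-uv}dv$.

**Lemma 2.** *There is a function $h$ with $|h(y)-\frac12|\le C/(y+1)$ and $\mu(\lambda)=\mathbb E_\lambda h-W(\lambda)$.*

*Proof.* Let $\psi$ be the digamma function. The function $\mathbb E_\lambda\psi(y+1)$ equals $\psi(1)$ at $\lambda=0$, and its derivative is $\mathbb E_\lambda(y+1)^{-1}=(1-e^{-\lambda})/\lambda$. It therefore equals $\log\lambda+\int_1^\infty e^{-\lambda u}du/u$.

Put $h_1(0)=1$ and $h_1(y)=y(\log y-\psi(y))=\frac12+O(1/y)$ for $y\ge1$. We have

$$
\mu(\lambda)=\mathbb E_\lambda[y\log y]-\lambda\log\lambda,\qquad \mathbb E_\lambda[y\psi(y)1_{y\ge1}]=\lambda\,\mathbb E_\lambda\psi(y+1).
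$$

Integration by parts now gives

$$
\mathbb E_\lambda h_1-\mu(\lambda)=e^{-\lambda}-\lambda\int_1^\infty e^{-\lambda u}\frac{du}u=\int_1^\infty e^{-\lambda u}\frac{du}{u^2}.
$$

Take $h(y)=h_1(y)+\int_\gamma^1(1-u)^yu^{-2}du$, and use $\mathbb E_\lambda(1-u)^y=e^{-\lambda u}$. ∎

We use two classical weights:

- the Laguerre weight $w(\lambda)=\lambda^ae^{-\beta\lambda}$ on $(0,\infty)$, with $t_m=4\beta m$;
- the Jacobi weight $w(\lambda)=\lambda^a$ on $(0,B)$, with $t_m=4m^2/B$.

Let $Q_m$ be the orthogonal polynomial of degree $m$ for $w$, normalized by $Q_m(0)=1$. Its zeros are positive. Hence $Q_m(-v)$ has nonnegative coefficients in $v$ and is at least $1$ for $v\ge0$. Define

$$
R_m(\lambda)=\int_0^\infty\frac{v\,e^{-\gamma(\lambda+v)}}{\lambda+v}\,\frac{Q_m(\lambda)^2}{Q_m(-v)^2}\,dv\ \ge0 .
$$

Since $\lambda+v$ divides $Q_m(-v)^2-Q_m(\lambda)^2$, there is a polynomial $V_m$ with

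$$
W-R_m=e^{-\gamma\lambda}V_m,\qquad\deg V_m<2m,\qquad|V_m|\le\frac{1+Q_m^2}\gamma\ \text{ on }[0,\infty). \tag{9}
$$

**Lemma 3.** *If $\varphi$ is bounded and measurable and $\varphi(\lambda)\to\varphi_0$ as $\lambda\downarrow0$, then*

$$
t_m^{a+2}\int R_m(\lambda)\,e^{\gamma\lambda}\varphi(\lambda)\,w(\lambda)\,d\lambda\longrightarrow c_a\varphi_0\qquad(m\to\infty).
$$

*Proof.* Write $t=t_m$. Let $\lambda_0>0$ be arbitrary in the Laguerre case, and let $\lambda_0=B/2$ in the Jacobi case. We use three facts from [19].

- $Q_m(z/t)\to\Gamma(a+1)(2/\sqrt z)^a\mathsf J_a(\sqrt z)$, locally uniformly in $\mathbb C$ (Theorems 8.1.1 and 8.1.3).
- $Q_m(z/t)^2\le C(1+z)^{-a-1/2}$ for $0\le z\le\lambda_0t$ (Theorems 7.6.4 and 7.32.2).
- By the explicit norms, $\int Q_m^2w$ is $O(t^{-a})$ in the Laguerre case and $O(t^{-a-1/2})$ in the Jacobi case.

By the first fact, the first three coefficients of $Q_m(-u/t)$ have positive limits. Hence $Q_m(-u/t)\ge c(1+u)^2$ for $u\ge0$ and large $m$.

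The range $\lambda>\lambda_0$ therefore contributes at most $C\lambda_0^{-1}t^{-2}\int Q_m^2w$ to the integral, with $C$ independent of $\lambda_0$. After multiplication by $t^{a+2}$, this is $O(1/\lambda_0)$ in the Laguerre case and $o(1)$ in the Jacobi case.

On $\lambda\le\lambda_0$, substitute $\lambda=z/t$ and $v=u/t$. Since $u/(z+u)\le(1+u)/(1+z)$, the rescaled integrand is dominated by the integrable function $C(1+u)^{-3}z^a(1+z)^{-a-3/2}$. The rescaled integral thus converges to

$$
\varphi_0\int_0^\infty\frac{u^{a+1}}{\mathsf I_a(\sqrt u)^2}\int_0^\infty\frac{\mathsf J_a(\sqrt z)^2}{z+u}\,dz\,du .
$$

For $a>-1$, the inner integral equals $2\mathsf I_a(\sqrt u)\mathsf K_a(\sqrt u)$ [20, 6.535]. The limit is therefore $c_a\varphi_0$. In the Laguerre case, finish by letting $\lambda_0\to\infty$. ∎

The next lemma is the source of the constant in (4). Given $\vartheta>-1$ and $\tau>0$, put

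$$
b=(1+\vartheta)\tanh\tau,\qquad\gamma=b-\vartheta,\qquad q=\frac{1+\vartheta}{\cosh\tau}. \tag{10}
$$

In the special case $\vartheta=\sinh^2\tau$,

$$
q^2=1+\vartheta,\qquad0<\gamma<\tfrac12,\qquad\frac b\tau=\frac{\sqrt{\vartheta(1+\vartheta)}}{\operatorname{arsinh}\sqrt\vartheta}. \tag{11}
$$

We also use the classical bound $|L_j(x)|\le e^{x/2}$ for $x\ge0$ [19, (7.21.3)].

**Lemma 4.** *With the parameters (10), the following hold with $C$ depending only on $\tau$.*

*(i) There are functions $g_j$ with $\mathbb E_\lambda g_j=e^{-\gamma\lambda}L_j(2b\lambda)$ and $|g_j(y)|\le Ce^{j\tau}q^y$.*

*(ii) Let $\sigma$ be a signed measure with $\int e^{\vartheta\lambda}d|\sigma|<\infty$ that annihilates $e^{-\gamma\lambda}\lambda^j$ for all $j<D$. Then*

$$
\sum_yq^{2y}f_\sigma(y)^2\le Ce^{-2D\tau}\Big(\int e^{\vartheta\lambda}d|\sigma|\Big)^2 .
$$

*Proof.* Let $z(u)=1+\vartheta-b\frac{1+u}{1-u}$. For $|u|<1$, the Laguerre generating function gives

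$$
(1-u)\sum_ju^je^{-\gamma\lambda}L_j(2b\lambda)=e^{-\lambda(1-z(u))}=\mathbb E_\lambda\,z(u)^y . \tag{12}
$$

The map $u\mapsto\frac{1+u}{1-u}$ sends the circle $|u|=e^{-\tau}$ onto the circle with center $\coth\tau$ and radius $1/\sinh\tau$. Hence $z(u)$ sends it onto the circle $|z|=q$.

For (i), let $g_j(y)$ be the coefficient of $u^j$ in $z(u)^y/(1-u)$. Cauchy's formula on $|u|=e^{-\tau}$ gives the bound. Together with (12), it also gives the identity.

For (ii), integrate (12) against $\sigma$. The interchanges are justified by $|e^{-\gamma\lambda}L_j(2b\lambda)|\le e^{\vartheta\lambda}$ and $q-1\le\vartheta$. The terms with $j<D$ vanish, so

$$
\Big|\sum_yf_\sigma(y)z^y\Big|\le Ce^{-D\tau}\int e^{\vartheta\lambda}d|\sigma|\qquad\text{on }|z|=q .
$$

Parseval's identity completes the proof. ∎

From now on, a quantity is called *negligible* if it is $O(M^{-c})$ for some $c>0$.

#### 2) Proof of part (a)

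By Proposition 2, it suffices to show that $\omega_M(\pi)\le(1+o(1))e_M(\pi)$ for a regular law $\pi$. Write $\delta=\delta_M$. Let $f=f_\pi$ and $f'=f_{\pi'}$ satisfy $d(f,f')\le\delta$. All estimates below are uniform in $\pi'$. We have

$$
|f'(y)-f(y)|\le\min\Big\{2(y+2)\delta,\ \ 2(y+2)\delta\sqrt{f(y)}+(y+2)^2\delta^2\Big\}. \tag{13}
$$

Splitting the sum at $y=\delta^{-1/2}$ shows that

$$
\sum_yh\,(f'-f)=\sum_y\big(h-\tfrac12\big)(f'-f)=O(\sqrt\delta).
$$

Put $G=e^{-\gamma\lambda}V_m$, so that $G\le W$. By Lemma 2 and (9),

$$
\int\mu\,d(\pi'-\pi)=\int R_m\,d\pi+\Big(\int G\,d\pi-\int W\,d\pi'\Big)+O(\sqrt\delta). \tag{14}
$$

Fix $0<\eta<1$. In each case we choose $m$ so that the bracket has a negligible upper bound, and we evaluate $\int R_m\,d\pi$ by Lemma 3.

*Case (B).* Take $\gamma=1$, the Jacobi weight, and $m=\lfloor(1-\eta)\log M/(2\log\log M)\rfloor$. Let $g(y)$ be $y!$ times the coefficient of $\lambda^y$ in $V_m$. Then $\mathbb E_\lambda g=G$, and $g(y)=0$ for $y\ge2m$.

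On $[0,B]$ we have $|Q_m|\le m^{O(1)}$ [19, Theorem 7.32.1], and by (9) the same holds for $V_m$. The coefficients of $V_m$ are therefore at most $C^m$ in modulus. Since $f(y)\le B^y/y!$, (13) bounds the bracket from above by

$$
\sum_y|g|\,|f-f'|\le C^m\big(\sqrt{(2m)!}\,\delta+(2m)!\,\delta^2\big).
$$

This is negligible, because $(2m)!=M^{1-\eta+o(1)}$ and $C^m=M^{o(1)}$.

Lemma 3, with $\varphi=e^{-\lambda}\rho/\lambda^a$, gives $\int R_m\,d\pi\sim\kappa c_at_m^{-a-2}$. Here $t_m\sim(1-\eta)^2T_M$. Let $\eta\downarrow0$.

*Case (E).* If $\theta>0$, take $\vartheta=\sinh^2\tau\in(0,\theta)$. If $\theta=0$, take $\vartheta=-\tau^2$ with $0<\tau<1$. In both cases (10) gives $0<\gamma<1$. Use the Laguerre weight with $\beta=b$, and put $m=\lfloor(1-\eta)\log M/(4\tau)\rfloor$.

The function $\varphi=e^{\vartheta\lambda}\rho/\lambda^a$ is bounded because $\vartheta<\theta$. By Lemma 3,

$$
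\int R_m\,d\pi\sim\kappa c_at_m^{-a-2},\qquad t_m\sim(1-\eta)\frac b\tau\log M . \tag{15}
$$

Expand $V_m(\lambda)=\sum_{j<2m}\ell_jL_j(2b\lambda)$. By orthogonality and (9),

$$
|\ell_j|\le2b\int_0^\infty|V_m|e^{-b\lambda}d\lambda\le C\int_0^\infty(1+Q_m^2)e^{-b\lambda}d\lambda\le m^{O(1)} .
$$

The last step uses the expansion $L_m^{(a)}=\sum_{k\le m}\binom{k+a-1}kL_{m-k}$. Lemma 4(i) now provides a function $g$ with

$$
\mathbb E_\lambda g=G,\qquad|g(y)|\le Uq^y,\qquad U=m^{O(1)}e^{2m\tau}=M^{(1-\eta)/2+o(1)} .
$$

In particular, $U\delta$ is negligible.

If $\theta=0$, then $q<1$, and (13) bounds the bracket from above by $\sum_y|g||f-f'|\le CU\delta$. Let $\eta\downarrow0$ and $\tau\downarrow0$ in (15).

If $\theta>0$, then $q>1$, and we truncate $g$. Put $Z=\lceil\log(1/\delta)/\log q\rceil$ and

$$
\tilde g(y)=g(y)1_{y\le Z}-(Z+1)Uq^Z1_{y=Z}.
$$

We claim that $\mathbb E_\lambda\tilde g\le W(\lambda)$ for every $\lambda$.

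- If $q\lambda\ge Z$, then $q^yP_\lambda(y)$ is nondecreasing on $0\le y\le Z$. Hence $\mathbb E_\lambda\tilde g\le0\le W(\lambda)$.
- If $q\lambda<Z$, then the ratio of successive terms $q^yP_\lambda(y)$ is at most $Z/(Z+1)$ from $y=Z$ on. Hence $\sum_{y>Z}q^yP_\lambda(y)\le Zq^ZP_\lambda(Z)$, and $\mathbb E_\lambda\tilde g\le G(\lambda)\le W(\lambda)$.

By (11), $\sum_yq^{2y}f(y)=\int e^{\vartheta\lambda}d\pi<\infty$, so $f(y)\le Cq^{-2y}$. By the claim and (13), the bracket is at most

$$
\sum_y(g-\tilde g)f+\sum_y\tilde g\,(f-f')\le CZUq^{-Z}+CZ^4U(\delta+q^Z\delta^2)\le CZ^4U\delta .
$$

This is negligible because $Z=O(\log M)$. Let $\eta\downarrow0$ and $\vartheta\uparrow\theta$ in (15), using (11). ∎

#### 3) Proof of part (b)

For each regular law $\pi$ we construct an alternative $\pi'$ to use in Lemma 1. Let $\nu_m$ be the $m$-point Gaussian quadrature measure of $w$, minus $w(\lambda)d\lambda$. The quadrature measure is positive and is supported on the zeros of $Q_m$. The measure $\nu_m$ annihilates all polynomials of degree less than $2m$.

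Fix $0<\kappa'<\kappa$ and $\eta>0$. In each case below we choose $w$, $\gamma$, and a polynomial $\phi$ of degree at most $2k$, independent of $M$, such that

$$
\phi\ge0\ \text{ on }\mathbb R,\qquad\phi\ge1\ \text{ on }(-\infty,0],\qquad\kappa'\phi\,e^{\gamma\lambda}w\le\rho . \tag{16}
$$

Put $\sigma=\kappa'\phi\,e^{\gamma\lambda}\nu_m$. Then $\pi+\sigma$ is a positive measure. Let $\pi'$ be its normalization.

For $m\ge k$ and $v>0$, the function

$$
\frac1{\lambda+v}\Big(\phi(\lambda)-\phi(-v)\frac{Q_m(\lambda)^2}{Q_m(-v)^2}\Big)
$$

is a polynomial in $\lambda$ of degree less than $2m$. Therefore

$$
-\int\frac{\phi(\lambda)}{\lambda+v}\,\nu_m(d\lambda)=\frac{\phi(-v)}{Q_m(-v)^2}\int\frac{Q_m(\lambda)^2w(\lambda)}{\lambda+v}\,d\lambda .
$$

Integrate against $\kappa've^{-\gamma v}dv$. Using $\phi(-v)\ge1$ and Lemma 3, we obtain

$$
-\int W\,d\sigma\ \ge\ \kappa'\int R_me^{\gamma\lambda}w\,d\lambda\ \sim\ \kappa'c_at_m^{-a-2}. \tag{17}
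$$

With $f=f_\pi$, we will choose $m$ so that

$$
\chi^2:=\sum_y\min\Big\{|f_\sigma(y)|,\ \frac{f_\sigma(y)^2}{f(y)}\Big\}\le M^{-1-\eta+o(1)} . \tag{18}
$$

Suppose that (18) holds. The vector $\sqrt{f+f_\sigma}$ is within $\chi$ of the unit vector $\sqrt f$ in $\ell^2$. Consequently:

- the mass of $\pi+\sigma$ is $1+O(\chi)$;
- $\sum_y|f_\sigma(y)|=O(\chi)$;
- $H(f,f_{\pi'})\le2\chi$, so $MH^2(f,f_{\pi'})\to0$.

Since $h$ and $\mu$ are bounded, Lemma 2 and (17) give

$$
\int\mu\,d(\pi'-\pi)=-\int W\,d\sigma+O(\chi)\ge(1-o(1))\,\kappa'c_at_m^{-a-2}.
$$

Part (b) then follows from Lemma 1 as $\kappa'\uparrow\kappa$, provided that $\lim t_m/T_M$ can be made arbitrarily close to $1$. It remains to arrange this together with (16) and (18).

*Case (B).* Take $\gamma=1$, the Jacobi weight on $(0,B')$ with $B'<B$, and $\phi=(1-\lambda/B')^{2k}$. Near zero, the last condition in (16) holds for all $k$ because $\kappa'<\kappa$. On the rest of $(0,B')$ it holds for large $k$.

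Here $f_\sigma(y)=\frac{\kappa'}{y!}\int\phi\,\lambda^y\,d\nu_m$. This vanishes for $y<2m-2k$, and its modulus is always at most $CB^y/y!$. Thus (18) holds with $m=\lceil(1+\eta)\log M/(2\log\log M)\rceil$. Moreover, $t_m/T_M\to(1+\eta)^2B/B'$. Let $\eta\downarrow0$ and $B'\uparrow B$.

*Case (E).* Take $\vartheta=\sinh^2\tau>\theta$, the parameters (10), and the Laguerre weight with $\beta=b+\eta$. The last condition in (16) becomes

$$
\kappa'\phi(\lambda)e^{-\eta\lambda}\le e^{\vartheta\lambda}\rho(\lambda)/\lambda^a .
$$

The right side is bounded away from zero and tends to $\kappa$ at the origin. For $0<r<1$, let

$$
\phi(\lambda)=\Big(\sum_{j<k}r^jL_j(\eta\lambda)\Big/\sum_{j<k}r^j\Big)^2 .
$$

Then $\phi\ge1$ on $(-\infty,0]$, and $\phi(\lambda)e^{-\eta\lambda}\le1$ on $[0,\infty)$. As $k\to\infty$, the generating function and the bound $|L_j(x)|\le e^{x/2}$ show that

$$
\phi(\lambda)e^{-\eta\lambda}\to e^{-\eta\lambda(1+r)/(1-r)}\qquad\text{uniformly on }[0,\infty).
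$$

Choosing $r$ close to $1$ and then $k$ large gives (16).

Gaussian quadrature underestimates the integral of a function whose $2m$-th derivative is positive. Hence, uniformly in $m$,

$$
\int e^{\vartheta\lambda}d|\sigma|\le C\int e^{(b+\eta/2)\lambda}d|\nu_m|\le2C\int e^{(b+\eta/2)\lambda}w\,d\lambda<\infty .
$$

Lemma 4(ii), with $D=2m-2k$, now yields $\sum_yq^{2y}f_\sigma(y)^2\le Ce^{-4m\tau}$.

Since $\rho(\lambda)\ge ce^{-\vartheta\lambda}$ on $[1,\infty)$, we have $f(y)\ge c(1+\vartheta)^{-y}=cq^{-2y}$. Thus (18) holds with $m=\lceil(1+\eta)\log M/(4\tau)\rceil$, and

$$
t_m\sim(1+\eta)\frac{b+\eta}\tau\log M .
$$

Let $\eta\downarrow0$ and then $\vartheta\downarrow\theta$, using (11). ∎

### E. Proof of Proposition 3

Repeat case (E) of the proof of Theorem 2(a) with $a=0$, $\vartheta=0$, $\tau=1$ and $\eta=\frac12$. Then $q<1$, so the bracket in (14) has a negligible upper bound, uniformly over all laws $\pi$.

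Here $\gamma=b$ and $Q_m(\lambda)=L_m(b\lambda)$. Hence $e^{-\gamma\lambda}Q_m(\lambda)^2\le1$ and $Q_m(-v)\ge1+mbv$. For every $\lambda$ it follows that

$$
R_m(\lambda)\le\int_0^\infty\frac{dv}{(1+mbv)^2}=\frac1{mb}=O\Big(\frac1{\log M}\Big).
$$

Now apply (14) and Proposition 2. ∎

### F. Proof of Theorem 3

Conditionally on $(A_1,\dots,A_N,\tilde X)$, every $X$ satisfies

$$
\mathbb E\,e^{(\alpha-1)\Lambda(X)}=e^{(\alpha-1)D_\alpha(X)}. \tag{19}
$$

*Part (a).* We have $I(y\|x)\ge x/2-y$ and $\epsilon^\star=O(M)$. The total count has mean $O(M)$. Hence w.h.p. every feasible $X$ satisfies $\sum_i\|A_ix_i\|_1\le M^2$.

Given $X\in\mathcal W$ with this property, round each entry $X(l,i)$ up to a multiple of $(sN\|A_ie_l\|_1)^{-1}$, where $A_ie_l$ is the $l$-th column of $A_i$. If that column is zero, replace a positive entry by $1$ instead.

The resulting matrix $X'$ has the same support as $X$, so $X'\in\mathcal W$. No intensity decreases, and the total intensity increases by at most $1$. Therefore $\Lambda(X')\le\Lambda(X)+1$. The number of possible matrices $X'$ is at most

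$$
K^s(sNM^2+2)^{sN}=e^{o(\mathcal E_M)} .
$$

When $\Delta_\alpha\ge(1+\eta)\mathcal E_M$, (19) and Markov's inequality give, for each $X'$,

$$
\mathbb P\big(\Lambda(X')\le(1+\eta/2)\mathcal E_M+1\big)\le e^{-(1-\alpha)(\eta\mathcal E_M/2-1)} .
$$

By a union bound, Theorem 2(a) and (2), w.h.p. no member of $\mathcal W$ is feasible. By Proposition 1, $\tilde X$ is feasible with probability at least $1-p$. When both events occur, every minimizer has at most $s$ nonzero rows and lies outside $\mathcal W$. It therefore has the pattern of $\tilde X$.

*Part (b).* On the event $\Delta_\alpha\le(1-\eta)\mathcal E_M$, choose $X\in\mathcal W$ with $D_\alpha(X)\le(1-\eta)\mathcal E_M+1$. By (19) and Markov's inequality, $\Lambda(X)\le(1-\eta/2)\mathcal E_M$ w.h.p. By Theorem 2(b) and (2), $X$ is feasible with probability at least $1-p-o(1)$.

In that case, either the minimum in (1) is less than $s$, or $X$ is itself a minimizer. Either way, (1) does not succeed. ∎
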